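# Finite-Budget Multi-Attribute Verification: The Cost of Screening and the Price of Learning a Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

When many generated answers share one verification budget, most of that budget can go to discarding wrong answers. The existing coverage theory for multi-attribute good-arm identification misses this cost, because it fixes the candidates and sends the error probability $\delta$ to zero. We determine the optimal coverage at finite budgets, for any number of candidates, any number $M$ of verifiers and every $\delta\le1/100$. The characterization is local minimax and is tight up to polylogarithmic factors in the budget and constant factors in the coverage. It is an explicit formula that combines generation, screening and certification, with the screening cost given by a convex program over verifiers. We also determine the price of not knowing how wrong answers fail. Up to polylogarithmic factors, an algorithm with no prior knowledge loses only $M/\log(1/\delta)$ certificates, and a budget larger by a factor $1+\sqrt{M/\log(1/\delta)}$ removes this loss. A lower bound shows that the whole trade-off between these two guarantees is optimal.

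## 1 Introduction

A common way to spend computation at test time is to generate many answers and let verifiers choose among them (Cobbe et al., 2021; Brown et al., 2024). Often there are several verifiers, each noisy, each checking a different requirement (Lifshitz et al., 2025). Xue et al. (2026) model this as a bandit problem with $Q$ candidates and $M$ costly attributes. A candidate is good if every attribute mean exceeds its threshold, and the goal is to certify as many good candidates as a budget allows. They prove that, on a fixed instance and as $\delta\downarrow0$, certifying $\ell$ candidates costs $T_\ell^*\log(1/\delta)$. Here $T_\ell^*$ is the total certification cost of the $\ell$ easiest good candidates. Finite-budget guarantees, and the division of the budget between generation and verification, are left open.

The quantity $T_\ell^*$ does not depend on the bad candidates. It is the same whether there are ten of them or a million, and whether they are exposed by a format check or only by the most expensive judge. It therefore cannot measure the main benefit of having several verifiers, which is that they can be arranged in a cascade where cheap tests spare expensive ones. The best cascade depends on how failures overlap across verifiers, and this has to be learned from the same budget. We ask: *how many candidates can be certified once finding them must also be paid for, and how many are lost by having to learn the cascade?*

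Our contributions are as follows.

- **A finite-budget complexity.** We replace $T_j^*\log(1/\delta)$ by a quantity $T_j$ that includes generation and screening, and define a coverage function $K(B)$ from it. No independence between the failures of different verifiers is assumed.
- **An algorithm that attains it.** Screen-GAI is given no gaps, failure patterns or number of good candidates. For all $\rho\ge1$ at once, with budget $\widetilde O(\rho b)$ it certifies $K(b)-\widetilde O\big(M/(\rho^2\log(1/\delta))\big)$ candidates in expectation (Theorem 1).
- **A converse around every instance.** No reliable policy does substantially better than $K$, even if it knows all certification costs and all violations up to relabeling (Theorem 2). This holds at constant $\delta$ with arbitrarily many candidates.
- **The price of learning.** A loss of order $M/(\rho^2\log(1/\delta))$ is unavoidable (Theorem 3). The price in budget of not knowing the cascade is thus $\widetilde\Theta\big(1+\sqrt{M/\log(1/\delta)}\big)$.

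## 2 Related Work

**Test-Time Verification.** The closest work is that of Xue et al. (2026), whose model we use with an added generation cost. Dughmi et al. (2026) search for one correct answer using a cheap score and one exact verifier. They obtain a constant competitive ratio when the score is monotonically related to correctness, and show that some structural assumption is needed. We have many noisy verifiers and seek many certificates.

**Good-Arm Identification.** Kano et al. (2019) introduced the single-attribute problem. Katz-Samuels and Jamieson (2020) showed that its search cost shrinks with the number of good arms, and we borrow their random batches of geometrically varying size. Li and Cheung (2026) determine the cost of finding one good arm with one attribute up to logarithmic factors. Their lower bound requires $\delta<\min\{10^{-8},1/(64g^2)\}$ when there are $g$ good arms. Cai and Kandasamy (2025) sample constraints separately, but seek the best feasible arm and prove asymptotic optimality.

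Separating search from confirmation follows Karnin (2016). Our converse builds on the arm-swapping idea of Simchowitz et al. (2017), also used by Li and Cheung. The new difficulty is that each bad arm differs from a good arm on its own set of attributes, so a pairwise bound alone would let the policy guess that set for free.

**Ordering of Filters.** Ordering noiseless filters with known, correlated outcomes is the min-sum or pipelined set cover problem (Feige et al., 2004; Munagala et al., 2005). Babu et al. (2004) learn a greedy order from a profiling sample, and Streeter and Golovin (2008) schedule pairs of an action and a duration. Our cascade step uses both ideas. Gergatsouli and Tzamos (2022) prove approximate no-regret bounds against the best order. These works compete with schedules of tests, whereas our benchmark contains all reliable sampling policies for noisy tests of unknown difficulty.

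## 3 Preliminaries

**Budgeted interaction.** Sampling attribute $m\in[M]$ of arm $q\in[Q]$ costs $c_m>0$ and returns a $1$-sub-Gaussian score with unknown mean $\mu_{q,m}\in[0,1]$. All scores are independent. Before an arm is first sampled it must be generated, at cost $c_0\ge0$. Xue et al. (2026) have $c_0=0$. The costs and the thresholds $\xi_m\in(0,1)$ are known, and $\mu_{q,m}\ne\xi_m$. Put $c_{\min}=\min_{m\in[M]}c_m$.

**Good arms and reliable coverage.** Define
$$
V_q=\{m:\mu_{q,m}<\xi_m\},\qquad h_{q,m}=\frac{2c_m}{(\mu_{q,m}-\xi_m)^2},\qquad h_q=\sum_m h_{q,m}.
$$
Arm $q$ is good if $V_q=\varnothing$ and bad otherwise. In the analysis we number the good arms as $\mathcal G=\{1,\dots,g\}$ with $h_1\le\dots\le h_g$, so that $T_j^*=h_1+\dots+h_j$.

A policy spends at most $B$ and returns a set $\widehat{\mathcal S}$. It is $\delta$-reliable if $\mathbb P(\widehat{\mathcal S}\subseteq\mathcal G)\ge1-\delta$ on every instance. Let $\Pi_\delta(B)$ be the class of policies with these properties on all unit-variance Gaussian instances. Throughout, $\delta\le1/100$ and $L=\log(1/\delta)$.

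**Screening complexity.** Let $\Delta_M$ be the probability simplex. For $H>0$, define
$$
\Phi(H)=\min_{x\in\Delta_M}\ \sum_{q\notin\mathcal G}\Bigg[\sum_{m\in V_q}\Big(\frac{x_m}{h_{q,m}}+\frac1H\Big)\Bigg]^{-1}. \tag{1}
$$
This will be the cost of clearing away the bad arms while looking for good arms with $h_q\le H$. As in Chernoff (1959), $x$ divides spending among the tests, and the bracket is a rate of evidence. The term $x_m/h_{q,m}$ is the rate at which a violation is detected. The term $1/H$ arises because even an undetectable violation shows that the arm would be expensive to certify. Note that $\Phi(H)$ is nondecreasing and $\Phi(H)/H$ is nonincreasing.

The search cost, the complexity of the $j$th good arm and the coverage function are
$$
W(H)=c_0Q+\Phi(H)+\sum_{q\in\mathcal G}\min\{h_q,H\},\qquad T_j=T_j^*L+W(h_j),
$$
$$
K(B)=\sum_{j\in\mathcal G:\ c_0+h_jL\le B}\min\Big\{1,\frac{B}{T_j}\Big\}. \tag{2}
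$$
The fractional terms reflect the option of generating and searching only part of the pool. Both $T_j$ and $K$ are nondecreasing.

**The local benchmark.** Let $\mathcal N(\mu)$ consist of the instances $\mu'$ for which, after relabeling the arms,

- each bad arm of $\mu$ has the same set $V_q$ and the same means on $V_q$, and
- each good arm of $\mu$ is good, with $h_q\le h'_q\le3h_q$.

These instances satisfy $K_\mu(B/3)\le K_{\mu'}(B)\le K_\mu(B)$. Let $\ell^*(\mu,B)$ be the largest integer $\ell$ such that some policy in $\Pi_\delta(B)$, designed with knowledge of $\mu$, returns at least $\ell$ arms with probability at least $1/2$ on every instance of $\mathcal N(\mu)$. Section 6 explains why relabelings alone would give an unattainable benchmark.

## 4 Algorithm

Screen-GAI spends half of its budget building a shortlist and half certifying it. It takes a tolerance $\eta\in(0,1/6]$, which affects coverage but not reliability, and sets
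$$
\lambda=\Big\lceil200\log\frac{QM(2+B/c_{\min})}{\eta}\Big\rceil,\qquad \mathcal D=\{2^ic_{\min}:i=0,1,\dots\}\cap[0,B].
$$
Then $|\mathcal D|\le\lambda$ and $2+\log_2Q\le\lambda$. The parameter $\lambda$ does not involve $\delta$.

**Probes.** The *probe* of $(q,m)$ reads successive samples of that pair. It *finishes* at the first $n$ for which their mean satisfies $|\widehat\mu_n-\xi_m|\ge2\sqrt{2\lambda/n}$. It then *passes* if $\widehat\mu_n>\xi_m$ and *fails* otherwise. Write $\tau_{q,m}=c_mn$ for its length and $\tau_q=\sum_m\tau_{q,m}$.

To *run a probe for $t$* is to replay it from the start, reusing stored samples and buying missing ones, for at most $\lfloor t/c_m\rfloor$ samples. The run finishes exactly when $\tau_{q,m}\le t$. We charge it $\min\{\tau_{q,m},t\}$, which bounds its actual cost.

Several probes can be run for $t$ each *with allowance $a$*. They are run in turn, and each is given the smaller of $t$ and the part of $a$ not yet charged. The allowance is *exceeded* if a probe given less than $t$ does not finish. This happens exactly when the values $\min\{\tau_{q,m},t\}$ sum to more than $a$.

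**Screening a batch.** The procedure $\mathrm{Screen}(A,H)$ works on a set $A$ of arms. It has one stage for each $w\in\mathcal D$ with $w\le H$, in increasing order, and stops if $A$ becomes empty. Let $n$ be the size of $A$ at the start of a stage. The stage has three steps.

*(i) Completion.* For each $q\in A$, run all its probes for $w$ each with allowance $w$. If all finish and pass, move $q$ to the shortlist and record its probe lengths.

*(ii) Margin test.* For each $q\in A$, select each attribute independently with probability $p_w=\min\{1,\lambda w/H\}$. Run the selected probes for $w$ each with allowance $2p_wH$. Discard $q$ if a probe fails or the allowance is exceeded.

*(iii) Cascade.* For each $t\in\mathcal D$ with $t\le w$, put $s=nt/(16\lambda w)$ and $\varphi=\min\{1,\lambda/s\}$. Then, for each attribute $m$ in turn:

- *Pilot.* Select each $q\in A$ independently with probability $\varphi$, and run $(q,m)$ for $t$.
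- *Sweep.* If at least $\varphi s$ of these probes fail, run $(q,m)$ for $t$ on all $q\in A$ and discard the arms that fail.

Step (ii) removes arms with many weak attributes, which also keeps the pilots cheap. Step (iii) applies a verifier to the whole batch only when it removes enough arms to justify the cost. The algorithm never solves (1).

**Algorithm 1 (Screen-GAI).**

1. Draw independent $U_1,\dots,U_Q$ uniformly from $[0,1]$.
2. For each $H\in\mathcal D$ and $f\in\{1,\frac12,\dots,2^{-\lceil\log_2Q\rceil}\}$, call $\mathrm{Screen}(\{q:U_q\le f\},H)$. Abort a call before its spending, including generation, would exceed $B/(2\lambda^2)$.
3. Go through the shortlisted arms in increasing order of $\tau_q$. For every $m$, draw $n_{q,m}=\lceil4(L+\lambda)\tau_{q,m}/(\lambda c_m)\rceil$ fresh samples. Certify $q$ if every fresh mean is at least $\xi_m+\sqrt{2(L+\lambda)/n_{q,m}}$. Stop before this step would spend more than $B/2$.
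4. Return the certified arms.

**The informed variant.** For comparison, suppose that the violations of the bad arms are known up to relabeling. Then a minimizer $x$ for $\Phi(H/\lambda)$ can be computed. The informed variant replaces step (iii) as follows. For each $q\in A$ and each $t\in\mathcal D$ with $t\le w$, draw $2\lambda w/t$ attributes independently from $x$ and run each for $t$. Discard $q$ if any of them fails.

## 5 Theoretical Guarantees

Let $\Lambda=C\lambda^6$, where $C$ is a sufficiently large universal constant. All proofs are in Appendix A.

**Proposition 1 (Reliability and feasibility).** *Screen-GAI and its informed variant are $\delta$-reliable and spend at most $B$.*

**Theorem 1 (Achievable coverage at a finite budget).** *Fix any instance and any $\rho\ge1$, and put $b=B/(\rho\Lambda)$.*

*(a) With probability at least $1-\eta/Q$, Screen-GAI returns only good arms, and their number is at least*
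$$
\#\{j\in\mathcal G:\ c_0+h_jL\le b,\ \ Mh_j\le\rho^2b,\ \ U_j\le b/T_j\}. \tag{3}
$$
*Consequently,*
$$
\mathbb E|\widehat{\mathcal S}\cap\mathcal G|\ \ge\ K(b)-\frac{(1+\log Q)\,M}{\rho^2L}-\eta. \tag{4}
$$
*The condition $Mh_j\le\rho^2b$ and the middle term of (4) can be dropped if $\rho^2\ge M/L$. For the informed variant they can always be dropped.*

*(b) For $1\le\ell\le g$, Screen-GAI returns at least $\ell$ good arms with probability at least $1-\eta/Q$ whenever*
$$
B\ge100\,T_\ell^*L+\Lambda\Big(W(h_\ell)+\sqrt{Mh_\ell W(h_\ell)}\Big).
$$

The algorithm does not take $\rho$ as input. Part (b) separates the costs of certifying, searching and learning. The last of these matters only when $W(h_\ell)<Mh_\ell$.

The next result shows that $K$ also limits every reliable policy.

**Theorem 2 (Finite-budget coverage limit).** *For every $\mu$, $B$ and $\delta\le1/100$, there is a Gaussian instance $\mu'\in\mathcal N(\mu)$ with the following property. If its arms are presented in uniformly random order, then every policy in $\Pi_\delta(B)$ satisfies*
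$$
\mathbb P(|\widehat{\mathcal S}|\ge\ell)\le\frac13+\frac{2K_\mu(\Lambda B)}{\ell}\quad\text{for all }\ell\ge1,
\qquad\quad
\mathbb E|\widehat{\mathcal S}|\le K_\mu(\Lambda B)+Q\delta^{1/4}.
$$

The first bound needs no relation between $\delta$ and $Q$. Some additive term is necessary in the second, since returning all arms with probability $\delta$ is reliable.

**Corollary 1 (Near-optimal coverage).** *For every $\mu$, $B$ and $\delta\le1/100$,*
$$
\Big\lfloor\tfrac12K\big(B/(3\Lambda)\big)\Big\rfloor\ \le\ \ell^*(\mu,B)\ \le\ 12\,K(\Lambda B).
$$
*Moreover, let $\rho_*=\max\{1,\sqrt{M/L}\}$. With probability at least $1/2$, Screen-GAI returns at least $\frac1{48}\ell^*\big(\mu,B/(24\rho_*\Lambda^2)\big)$ good arms.*

It remains to decide whether the loss in (4) is necessary. It is, for every $\rho$.

**Theorem 3 (The price of learning a cascade).** *Let $c_0=0$, $c_m=1$ and $\xi_m=1/2$ for all $m\in[M]$. Let $\rho\ge1$, and suppose that $\ell=\lfloor M/(10^8\rho^2L)\rfloor\ge1$. There are $Q\le M$ and $b\le24M^2$ such that every policy in $\Pi_\delta(\rho b)$ satisfies*
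$$
\mathbb E|\widehat{\mathcal S}\cap\mathcal G|\le\tfrac12K(b)-\tfrac{\ell}{12}
$$
*on some Gaussian instance with $Q$ arms and means in $\{0,1\}$.*

On these instances the informed variant has expected coverage at least $K(b)-\eta$ with budget $b\cdot\mathrm{polylog}(M/\eta)$. Thus (4) is optimal up to polylogarithmic factors along the whole trade-off. Taking $\ell=1$ shows that a budget factor of order $\sqrt{M/L}$ is needed even to guarantee half of $K(b)$.

## 6 Examples

In this section $c_0=0$.

**A cheap filter.** Take two verifiers with costs $1$ and $c\ge1$, constant gaps and one good arm. If the bad arms violate the cheap attribute, then $T_1=\Theta(Q+cL)$. If they violate only the expensive one, then $T_1=\Theta(Qc+cL)$. The value of $T_1^*$ is the same in both cases. The BMA-GAI algorithm of Xue et al. (2026) samples every affordable pair once before sampling any pair twice, so it applies the expensive verifier across the pool in both.

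**Earlier complexities.** As $\delta\downarrow0$, $T_j/L\to T_j^*$. For $M=1$ and unit cost, $W(h_j)/j$ is within a constant factor of the quantity $H(j)$ of Li and Cheung (2026).

**Two regimes of screening.** If each bad arm has one violation, then
$$
\lim_{H\to\infty}\Phi(H)=\Big(\sum_m\Big(\sum_{q:V_q=\{m\}}h_{q,m}\Big)^{1/2}\Big)^2.
$$
If instead all violations shrink to zero, then $\Phi(H)\to H\sum_{q\notin\mathcal G}1/|V_q|$. An arm with many marginal flaws is cheap to discard even when no flaw can be detected.

**Why a neighborhood is needed.** Take a one-attribute instance with unit cost, constant gaps and one good arm, on which Theorem 2 forces a budget $\widetilde\Omega(Q)$. Shuffle the arms. Add an attribute of negligible cost whose means are distinct, above threshold and determined by position. Any policy can simulate this attribute, so it gives no help. Yet a policy told the enlarged instance up to relabeling can use it as a name tag for the good arm, and pays only $O(L)$. No single policy competes with that benchmark, even for $M=2$.

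## 7 Conclusion and Future Work

The function $K$ describes how generation, screening and certification jointly limit reliable coverage. An algorithm without prior knowledge attains it up to a learning loss whose order is optimal.

We have not optimized the factor $\lambda^6$, and a characterization up to constants remains open. Our upper bound uses independent scores, whereas that of Xue et al. (2026) allows martingale noise. Removing this restriction and evaluating the method empirically are natural next steps.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

There are at most $\lambda^2$ calls, so screening spends at most $B/2$. Certification also spends at most $B/2$.

Condition on the screening phase. A bad arm $q$ is certified only if, for a fixed $m\in V_q$, the fresh mean exceeds $\mu_{q,m}$ by at least $\sqrt{2(L+\lambda)/n_{q,m}}$. This has probability at most $e^{-L-\lambda}\le\delta/Q$. A union bound completes the proof. ∎

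### A.2 Proof of Theorem 1

We use Chernoff's bounds for a sum $X$ of independent variables in $[0,a]$:
$$
\mathbb EX\le\nu\ \Rightarrow\ \mathbb P(X\ge2\nu)\le e^{-\nu/(3a)},\qquad
\mathbb EX\ge\nu\ \Rightarrow\ \mathbb P(X\le\nu/2)\le e^{-\nu/(8a)}. \tag{5}
$$

Draw all screening samples in advance. The algorithm reads at most $N=\lfloor B/c_{\min}\rfloor$ samples of any pair, so we may replace all later samples by the true mean.

**Lemma 1 (Probe lengths).** *With probability at least $1-2QMNe^{-\lambda}$, the following holds for all pairs. The probe of $(q,m)$ fails exactly when $m\in V_q$, and $\lambda h_{q,m}\le\tau_{q,m}\le10\lambda h_{q,m}$.*

*Proof.* Put $r(n)=\sqrt{2\lambda/n}$. With the stated probability, $|\widehat\mu_n-\mu_{q,m}|\le r(n)$ for all pairs and all $n\le N$. The replacement extends this to $n>N$.

Let $\Delta=|\mu_{q,m}-\xi_m|$. A probe that finishes at $n$ then has the correct sign and satisfies $\Delta\ge r(n)$, so $n\ge2\lambda/\Delta^2$. It has finished once $3r(n)\le\Delta$, so $n\le\lceil18\lambda/\Delta^2\rceil\le20\lambda/\Delta^2$. ∎

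Condition on screening samples that satisfy Lemma 1. The lengths $\tau_{q,m}$ are now fixed, and screening depends only on the algorithm's coins. We analyze each call as if it were never aborted, and later check that the calls we need stay within their caps.

Below, "w.h.p." means with conditional probability at least $1-e^{-\lambda/6}$. We make at most $10\lambda^4QM$ such assertions. By the definition of $\lambda$, they hold together with Lemma 1 with probability at least $1-\eta/Q$. Lemmas 2–4 are stated on this event.

For a call with parameter $H$, let $x$ be a minimizer for $\Phi(H/\lambda)$ and define
$$
\omega_q=\Bigg[\sum_{m\in V_q}\Big(\frac{x_m}{\tau_{q,m}}+\frac1H\Big)\Bigg]^{-1}\quad(q\notin\mathcal G),\qquad \omega_q=\min\{\tau_q,H\}\quad(q\in\mathcal G).
$$
In both cases $\omega_q\le H$.

**Lemma 2 (One stage).** *Consider a stage of scale $w$ that starts with $n\ge1$ arms.*

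*(a) No good arm with $\tau_q\le H$ is discarded.*

*(b) At most $n/4$ of the arms left in $A$ have $\omega_q<w/6$.*

*(c) The charge is at most $35\lambda nw+16\lambda^2\sqrt{MHnw}$. For the informed variant it is at most $3\lambda^2nw$.*

*Proof.* Steps (i) and (ii) are charged at most $nw+2\lambda nw$. A good arm left after step (i) has $\tau_q>w$, hence $\omega_q\ge w$.

*Margin test.* Fix $q$. Put $z_m=w$ for $m\in V_q$, and $z_m=\min\{\tau_{q,m},w\}$ otherwise. If $q$ survives, no selected probe in $V_q$ finished, so the selected $z_m$ sum to at most $2p_wH$. For a good arm this condition is also sufficient for survival.

If $p_w<1$, then $p_wH=\lambda w$. By (5) with $a=w$, a good arm with $\tau_q\le H$ survives w.h.p., and an arm with $\sum_mz_m>4H$ is discarded w.h.p. If $p_w=1$, both statements are deterministic. Step (iii) discards only bad arms, so (a) follows. Every survivor satisfies
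$$
|V_q|\le\frac{4H}{w},\qquad \sum_m\min\{\tau_{q,m},t\}\le\min\{Mt,4H\}\le2\sqrt{MtH}\quad\text{for all }t\le w. \tag{6}
$$

*Pilots.* Fix $t$. We have $\varphi n=\min\{n,16\lambda^2w/t\}\le4\lambda\sqrt{nw/t}$. To bound the charge from above, toss the pilot coins for all survivors of step (ii), including those discarded since. By (6), the $M$ pilots then have expected total charge at most $\nu=8\lambda\sqrt{MHnw}$. Each summand is at most $t$, and $\nu\ge8\lambda t$. So the charge is at most $2\nu$ w.h.p. Summing over $t$ gives $16\lambda^2\sqrt{MHnw}$.

*Sweeps.* Fix $(t,m)$. Let $k$ count the arms currently in $A$ with $m\in V_q$ and $\tau_{q,m}\le t$. By (5), w.h.p. a sweep occurs if $k\ge2s$ and does not occur if $k\le s/2$. This is deterministic when $\varphi=1$.

Each sweep therefore removes more than $s/2$ arms and is charged at most $nt=16\lambda ws$. That is at most $32\lambda w$ per removed arm, so all sweeps together are charged at most $32\lambda nw$. This proves (c) for Screen-GAI.

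*Progress.* Let $A'$ be the set of bad arms left at the end of the stage. For every $(t,m)$, fewer than $2s=nt/(8\lambda w)$ of them have $m\in V_q$ and $\tau_{q,m}\le t$. Define
$$
\gamma_q=\sum_{m\in V_q:\ \tau_{q,m}\le w}\frac{x_m}{\tau_{q,m}}.
$$
Rounding each $\tau_{q,m}$ up to the grid $\mathcal D$ gives
$$
\sum_{q\in A'}\gamma_q\le\sum_mx_m\sum_{t\in\mathcal D,\ t\le w}\frac2t\cdot\frac{nt}{8\lambda w}\le\frac n{4w}.
$$
So at most $n/4$ arms of $A'$ have $\gamma_q\ge1/w$. For any other arm of $A'$, the attributes with $\tau_{q,m}>w$ add at most $1/w$ to $\sum_{m\in V_q}x_m/\tau_{q,m}$. By (6),
$$
\frac1{\omega_q}\le\gamma_q+\frac1w+\frac{|V_q|}H\le\frac6w.
$$
This proves (b).

*Informed variant.* Its third step is charged at most $2\lambda^2nw$, which gives (c). By the same rounding, a bad arm survives this step with probability at most $e^{-\lambda w\gamma_q}$. So each arm with $\gamma_q\ge1/w$ is discarded w.h.p., and (b) follows as before. ∎

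**Lemma 3 (One call).** *Let $H\ge Mc_{\min}$, and let $\Omega_A=\sum_{q\in A}\omega_q$ for the initial batch $A$. The call shortlists every good $q\in A$ with $\tau_q\le H$. Its probes are charged $O(\lambda^2\Omega_A+\lambda^{5/2}\sqrt{MH\Omega_A})$. The second term is absent for the informed variant.*

*Proof.* The first claim follows from Lemma 2(a) and step (i) at $w=H$.

Let $n_w$ be the number of arms entering stage $w$, and put $\Sigma=\sum_wwn_w$. Lemma 2(b) gives
$$
n_{2w}\le n_w/4+\#\{q\in A:\ w\le6\omega_q\}.
$$
Multiply by $2w$ and sum over $w$. This yields $\Sigma\le c_{\min}|A|+\Sigma/2+24\Omega_A$. Since $H\ge Mc_{\min}$ and $\tau_{q,m}\ge c_{\min}$, every $\omega_q$ is at least $c_{\min}/2$. Hence $\Sigma\le52\Omega_A$. Now sum Lemma 2(c), using $\sum_w\sqrt{wn_w}\le\sqrt{\lambda\Sigma}$. ∎

**Lemma 4 (Reaching the shortlist).** *There is a universal constant $C_1$ with the following property. For each $j\in\mathcal G$ fix $p_j\in(0,1]$, and put $R_j=p_jW(h_j)+c_0+h_j$. If $U_j\le p_j$ and*
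$$
B\ge C_1\lambda^6\big(R_j+\sqrt{Mh_jR_j}\big),
$$
*then $j$ is shortlisted. The informed variant does not need the square root.*

*Proof.* Choose $H\in\mathcal D$ with $10\lambda h_j\le H<20\lambda h_j$. Then $\tau_j\le H$ and $H\ge Mc_{\min}$. Let $f$ be the smallest batch fraction with $f\ge p_j$. We have $f\le\max\{2p_j,1/Q\}$ and $W(h_j)\le Q(c_0+h_j)$, so $fW(h_j)\le2R_j$.

By Lemma 1,
$$
\sum_{q\notin\mathcal G}\omega_q\le10\lambda\Phi(H/\lambda)\le200\lambda\Phi(h_j),
$$
and good arms have $\omega_q\le20\lambda\min\{h_q,h_j\}$. Hence $\sum_{q:U_q\le f}(c_0+\omega_q)$ has mean at most $400\lambda R_j$ and summands at most $20\lambda R_j$. By (5) with $\nu=20\lambda^2R_j$, it is at most $40\lambda^2R_j$ w.h.p.

By Lemma 3, the call $(H,f)$ costs $O\big(\lambda^4(R_j+\sqrt{Mh_jR_j})\big)$, including generation. For large $C_1$ this is at most $B/(2\lambda^2)$. So the call is not aborted, and it shortlists $j$. ∎

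*Proof of Theorem 1.* By Lemma 1, all shortlisted arms are good, and $n_{q,m}\ge8(L+\lambda)/(\mu_{q,m}-\xi_m)^2$. Each certification test therefore succeeds with probability at least $1-e^{-L-\lambda}$. Testing arm $q$ costs at most $5(L+\lambda)\tau_q/\lambda$. Arms are tested in increasing order of $\tau_q$, and $\tau_q\le10\lambda h_q$. So for every subset $F$ of the shortlist,
$$
50(L+\lambda)\sum_{j\in F}h_j\le B/2\quad\Longrightarrow\quad|\widehat{\mathcal S}|\ge|F|. \tag{7}
$$

(a) Put $p_j=\min\{1,b/T_j\}$, and let $F$ be the set in (3). Its members satisfy $R_j\le2b$ and $\sqrt{Mh_jR_j}\le\sqrt2\rho b$, so Lemma 4 shortlists them. For the informed variant, this step does not use $Mh_j\le\rho^2b$.

The sum $\sum_{j\in F}h_jL$ has independent summands in $[0,b]$. Since $p_j\le\min\{1,b/(T_j^*L)\}$, its mean is at most
$$
\int_0^{Qb}\min\{1,b/y\}\,dy=b(1+\log Q)\le\lambda b.
$$
So it is at most $2\lambda b$ w.h.p. The cost in (7) is then at most $200\lambda^2b\le B/2$, which proves (3).

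The $i$th good arm with $Mh_j>\rho^2b$ has $T_j\ge i\rho^2bL/M$. These arms therefore contribute at most $(1+\log Q)M/(\rho^2L)$ to $K(b)$. The failure event lowers the expectation by at most $\eta$, and (4) follows. If $\rho^2\ge M/L$, then $h_jL\le b$ already implies $Mh_j\le\rho^2b$.

(b) Take $p_j=1$ and $F=\{1,\dots,\ell\}$. Then $R_j\le2W(h_\ell)$ for $j\le\ell$, and $T_\ell^*\le W(h_\ell)$. Apply Lemma 4 and (7). ∎

### A.3 Proof of Theorem 2

**Change of measure.** Regard each Gaussian observation as the endpoint of a Brownian motion with drift $\mu_{q,m}$, revealed over one unit of time while cost accrues at rate $c_m$. The policy uses only the endpoint, but our stopping times may interrupt an observation.

Let $t_{q,m}(\sigma)$ be the cost spent on $(q,m)$ by time $\sigma$, and let $t_q=\sum_mt_{q,m}$. These processes are continuous. Without an argument they denote final values. All stopping times are capped at termination.

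Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript up to $\sigma$ under means $\nu$ and $\nu'$. The divergence decomposition, which is the Girsanov form of the identity used by Kaufmann et al. (2016), gives
$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_{q,m}\mathbb E[t_{q,m}(\sigma)]\,\frac{(\nu_{q,m}-\nu'_{q,m})^2}{2c_m}. \tag{8}
$$
If $X\in[0,R]$ is determined by this transcript, then
$$
\mathbb EX\le2\,\mathbb E'X+2R\,\mathrm{KL}(\mathbb P\|\mathbb P'). \tag{9}
$$
Indeed, the densities satisfy $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$. Inequalities of this kind are used by Foster et al. (2021).

We absorb the random presentation order into the policy, which remains in $\Pi_\delta(B)$. The policy is then *symmetric*: exchanging the mean vectors of two arms has the same effect on the law of the transcript as exchanging their labels in it.

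The first lemma shows that an arm is hard to find if no single attribute separates it well from the *average* decoy.

**Lemma 5 (Hiding an arm).** *Consider a Gaussian instance $\nu$, an arm $q$, and a set $A$ of $n\ge1$ other arms. Put $d_{a,m}=(\nu_{q,m}-\nu_{a,m})^2/c_m$. Suppose that $\frac1n\sum_{a\in A}d_{a,m}\le1/u$ for every $m$. Then every symmetric policy with budget $B$ satisfies*
$$
\mathbb E\min\{1,t_q/u\}\le\frac{180B}{nu}.
$$

*Proof.* For $a\in A$ and any arm $i$, put $I_{ai}=\sum_md_{a,m}t_{i,m}$.

*Step 1: the policy cannot tailor its tests to individual decoys.* Fix distinct $a,i\in A$. Let $\sigma$ be the first time that $I_{aa}+I_{ii}+I_{ai}+I_{ia}$ reaches $1/4$. Put
$$
X=(I_{aa}+I_{ii})(\sigma),\qquad X'=(I_{ai}+I_{ia})(\sigma).
$$
Exchanging the labels $a$ and $i$ in the transcript preserves $\sigma$ and turns $X$ into $X'$. Since $(\nu_{a,m}-\nu_{i,m})^2/c_m\le2d_{a,m}+2d_{i,m}$, the divergence (8) to the exchanged instance is at most $\mathbb E(X+X')$.

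By (9) with $R=1/4$, we get $\mathbb EX\le2\mathbb EX'+\frac12\mathbb E(X+X')$, that is, $\mathbb EX\le5\mathbb EX'$. Therefore
$$
\mathbb E\min\{I_{aa},1/4\}\le\mathbb E(X+X')\le6\,\mathbb E(I_{ai}+I_{ia}).
$$
The resulting bound on $\mathbb E\min\{I_{aa},1/4\}$ holds trivially for $a=i$. The hypothesis gives $\sum_{a,i\in A}I_{ai}\le nB/u$. Averaging over $a$ and $i$,
$$
\frac1n\sum_{a\in A}\mathbb E\min\{I_{aa},1/4\}\le\frac{12B}{nu}. \tag{10}
$$

*Step 2: exchanging $q$ with a decoy.* Fix $a\in A$. Now let $\sigma$ be the first time that one of $10t_q/u$, $10t_a/u$, $4I_{aq}$ and $4I_{aa}$ reaches $1$. It is preserved by exchanging $q$ and $a$. Put
$$
X=\frac{10t_q(\sigma)}u,\qquad X'=\frac{10t_a(\sigma)}u,\qquad I=(I_{aq}+I_{aa})(\sigma),\qquad y=\min\Big\{1,\frac{10t_q}u\Big\}.
$$
Then $y\le X+X'+4I$. By (8) and (9), $\mathbb EX\le2\mathbb EX'+\mathbb EI$. Hence
$$
\mathbb Ey\le3\,\mathbb EX'+5\,\mathbb EI_{aa}(\sigma)+5\,\mathbb EI_{aq}(\sigma).
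$$

Average over $a$. The first term contributes at most $30B/(nu)$. By (10), the second contributes at most $60B/(nu)$.

For the third, let $\sigma_0$ be the first time that $t_q$ reaches $u/10$. It does not depend on $a$, and $\sigma\le\sigma_0$. So the average of $I_{aq}(\sigma)$ is at most $t_q(\sigma_0)/u=y/10$.

We obtain $\mathbb Ey\le90B/(nu)+\frac12\mathbb Ey$, which proves the lemma. ∎

The next lemma turns the optimality conditions of (1) into margins that are hard to screen for.

**Lemma 6 (Dual weights).** *Suppose that $\Phi=\Phi(H)>0$. There are weights $w_a\in(0,H]$ on the bad arms with $\sum_aw_a=\Phi$, and a vector $\alpha\ge0$ with $\sum_m\alpha_m\le H$, such that for every $m$,*
$$
\sum_{a:\,m\in V_a}w_a^2\Big(\frac1{h_{a,m}}+\frac1{\alpha_m}\Big)\le2\Phi.
$$

*Proof.* Let $x$ minimize (1), and let $w_a$ be the summand of arm $a$. First-order optimality in the direction of the $m$th vertex gives
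$$
\sum_{a:\,m\in V_a}\frac{w_a^2}{h_{a,m}}\le\sum_aw_a^2\sum_{m'\in V_a}\frac{x_{m'}}{h_{a,m'}}\le\sum_aw_a=\Phi.
$$
Put $\alpha_m=\Phi^{-1}\sum_{a:m\in V_a}w_a^2$, which gives the other half of the inequality. Since $w_a|V_a|\le H$, we have $w_a\le H$ and $\sum_m\alpha_m=\Phi^{-1}\sum_aw_a^2|V_a|\le H$. ∎

**The hard instance.** If $g=0$, the theorem follows from reliability. Otherwise put $H_k=2^{k-1}h_1$, and let $J$ be the number of $k\ge1$ with $H_kL\le400B$. Since $h_1\ge2c_{\min}$, we have $J+1\le\lambda$. Divide the good arms into levels
$$
\mathcal G_k=\{q\in\mathcal G:H_k\le h_q<2H_k\}\quad(k\le J),\qquad \mathcal G_{J+1}=\{q\in\mathcal G:h_q\ge H_{J+1}\}.
$$
Put
$$
N_k=\max_{k\le i\le J+1}|\mathcal G_i|,\qquad Z_k=\max\{\Phi(H_k),N_kH_k\}.
$$
Call level $k$ *masked* if $k\le J$ and $\Phi(H_k)>N_kH_k$. Arms of masked levels will hide among bad arms, and the others among good arms.

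For a masked level $k$, take the weights and the vector $\alpha^k$ of Lemma 6 at $H=H_k$. For all other levels put $\alpha^k=0$.

For a masked level, sort the weights in decreasing order. Since $\sum_{i\le Q}1/i\le\lambda$, there is an $n$ such that the $n$th weight, denoted $v_k$, satisfies $nv_k\ge\Phi(H_k)/\lambda$. Let $A_k$ consist of the first $n$ arms. Choose pairwise disjoint sets $A'_k\subseteq A_k$ with $|A'_k|=\lfloor|A_k|/\lambda\rfloor$. This can be done greedily in increasing order of $|A_k|$, because earlier choices use at most $(J-1)|A_k|/\lambda$ arms.

Let $\kappa_m=2c_m/(1-\xi_m)^2$. For a vector $z\ge\kappa$, define $\theta(z)_m=\xi_m+\sqrt{2c_m/z_m}$, which lies in $(\xi_m,1]$. With $e_1$ the first unit vector, define $\mu'$ as follows.

- A good arm $q\in\mathcal G_k$ gets the mean vector $\theta(\kappa+\alpha^k+h_qe_1)$.
- A bad arm $a\in A'_k$ keeps its means on $V_a$. On the other attributes it gets those of $\theta(\kappa+\alpha^k+H_ke_1)$.
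- All other bad arms are unchanged.

For $q\in\mathcal G_k$ we have $\sum_m\kappa_m\le h_q$ and $\sum_m\alpha^k_m\le H_k\le h_q$. So $h_q\le h'_q\le3h_q$, and $\mu'\in\mathcal N(\mu)$.

From now on the policy runs on $\mu'$, while $h_q$, $T_j$ and $K$ refer to $\mu$. For good $q$, define
$$
p_q=\mathbb E\min\Big\{1,\frac{4t_{q,1}}{h_qL}\Big\},\qquad\text{so that}\qquad\sum_{q\in\mathcal G}p_qh_qL\le4B. \tag{11}
$$

**Lemma 7 (Every level is hidden).** *If $k\le J$ and $q\in\mathcal G_k$, then $p_qc_0Q\le B$ and $p_qZ_k\le7200\lambda^4B$.*

*Proof.* Suppose $c_0>0$. Because the presentation order is random, each newly generated arm is uniform among those not yet generated. At most $B/c_0$ arms are generated. So $q$ is generated with probability at most $B/(c_0Q)$, which gives the first bound.

Since $L\ge4$, we have $p_q\le B/H_k$. We also have $p_q\le\mathbb E\min\{1,t_q/u\}$ for every $u\le H_k$.

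*Unmasked levels.* Here $Z_k=N_kH_k$, and the case $N_k=1$ is immediate. Otherwise choose $i\ge k$ with $|\mathcal G_i|=N_k$. Level $i$ is also unmasked, because
$$
\Phi(H_i)/H_i\le\Phi(H_k)/H_k\le N_k=N_i.
$$
So the arms of $A=\mathcal G_i\setminus\{q\}$ differ from $q$ only on attribute $1$, where $d_{a,1}\le2/H_k$. Lemma 5 with $u=H_k/2$ and $n\ge N_k/2$ gives $p_q\le720B/Z_k$.

*Masked levels.* Here $Z_k=\Phi(H_k)$, which we abbreviate to $\Phi$. If $|A_k|<\lambda$, then $\Phi\le\lambda^2H_k$, and $p_q\le B/H_k$ suffices.

Otherwise $n=|A'_k|\ge|A_k|/(2\lambda)$, so $\Phi/(2\lambda^2)\le nv_k\le\Phi$. For $a\in A'_k$, the construction gives
$$
d_{a,m}\le\frac4{h_{a,m}}+\frac4{\alpha^k_m}\quad(m\in V_a),\qquad d_{a,m}\le\frac2{H_k}\quad(m\notin V_a).
$$
By Lemma 6, for every $m$,
$$
v_k^2\sum_{a\in A'_k}d_{a,m}\le\sum_{a\in A'_k}w_a^2d_{a,m}\le8\Phi+2\Phi.
$$
So Lemma 5 applies with $u=nv_k^2/(10\Phi)\le H_k$. Since $nu=(nv_k)^2/(10\Phi)\ge\Phi/(40\lambda^4)$, the claim follows. ∎

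**Lemma 8 (Combining the constraints).** *Let $r=g-|\mathcal G_{J+1}|$. Then $\sum_{j\le r}p_j\le K(\Lambda B)$ and $\sum_{j>r}p_j\le0.01$.*

*Proof.* The second bound follows from (11), since $h_jL>400B$ for $j>r$. If $c_0>B$, all $p_j$ vanish. Otherwise every $j\le r$ has $c_0+h_jL\le801B$, so it appears in the sum defining $K(\Lambda B)$.

Put $Y_j=c_0Q+\Phi(h_j)+(g-j)h_j$, so that $T_j\le2T_j^*L+Y_j$. For $j\in\mathcal G_k$ with $k\le J$, we have $\Phi(h_j)\le2\Phi(H_k)$ and $g-j\le\lambda N_k$. Hence $Y_j\le c_0Q+4\lambda Z_k$. With $\beta=30000\lambda^5B$, Lemma 7 and (11) give
$$
p_j\le\frac{\beta}{\max\{Y_j,\beta\}}\quad(j\le r),\qquad\sum_{j\le r}p_jh_jL\le\beta.
$$
Since $3\beta\le\Lambda B$, it suffices to prove $\sum_{j\le r}p_j\le\sum_{j\le r}\bar p_j$, where $\bar p_j=\min\{1,3\beta/T_j\}$.

Let $i\le r$ be the first index with $T_i^*L>\max\{Y_i,\beta\}$. For $j<i$ we have $T_j\le3\max\{Y_j,\beta\}$, hence $p_j\le\bar p_j$. If there is no such $i$, this holds for all $j\le r$ and we are done.

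Otherwise, every $j\le i$ has $T_j\le T_i\le3T_i^*L$, hence $\bar p_j\ge\beta/(T_i^*L)$. Therefore $\sum_{j\le i}\bar p_jh_jL\ge\beta$. Put $\epsilon_j=\bar p_j\mathbf 1\{j\le i\}-p_j$. Then $\sum_{j\le r}\epsilon_jh_j\ge0$, and $\epsilon_j(h_i-h_j)\ge0$ for each $j\le r$. Adding these gives $\sum_{j\le r}\epsilon_j\ge0$. ∎

*Proof of Theorem 2.* Call a good arm $q$ *inspected* if $t_{q,1}\ge h_qL/4$. This has probability at most $p_q$, and it is impossible for $q\in\mathcal G_{J+1}$.

To *corrupt* $q$ is to move $\mu'_{q,1}$ just below $\xi_1$. Since $(\mu'_{q,1}-\xi_1)^2<2c_1/h_q$, this can be done with a shift $\zeta_q$ satisfying $\zeta_q^2\le2c_1/h_q$.

*The bound in expectation.* Consider the event that $q$ is returned without being inspected. It depends on the samples of $(q,1)$ only through the first $n_0=\lfloor h_qL/(4c_1)\rfloor$. If $q$ is corrupted, the event has probability at most $\delta$. Under that law, the likelihood ratio of these $n_0$ samples has second moment $e^{n_0\zeta_q^2}\le\delta^{-1/2}$. By Cauchy–Schwarz, the event has probability at most $\delta^{1/4}$ under $\mu'$.

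Each bad arm is returned with probability at most $\delta$. Summing over all arms and applying Lemma 8 gives the bound.

*The bound in probability.* Put $P=\sum_{q\in\mathcal G}p_q$. Mark each good arm independently with probability $1/\ell$, hiding the marks from the policy. Let $\mathbb P$ be the joint law of the marks and the transcript under $\mu'$. Let $\mathbb P'$ be the joint law when all marked arms are corrupted. Stop both as soon as a marked arm becomes inspected.

Under $\mathbb P$ the full run is independent of the marks. Applying (8) conditionally on the marks,
$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac1\ell\sum_{q\in\mathcal G}\frac{\mathbb E\min\{t_{q,1},h_qL/4\}}{h_q}=\frac{PL}{4\ell}.
$$
Let $E$ be the event that no marked arm is inspected and some marked arm is returned. Reliability gives $\mathbb P'(E)\le\delta$. By data processing, $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)L-\log2$. So $\mathbb P(E)\le P/(4\ell)+0.151$.

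Some marked arm is inspected with probability at most $P/\ell$. If at least $\ell$ good arms are returned, one of them is marked with conditional probability at least $1-1/e$. Therefore
$$
\mathbb P(|\widehat{\mathcal S}|\ge\ell)\le\delta+\frac{5P/(4\ell)+0.151}{1-1/e}\le\frac14+\frac{2P}\ell.
$$
Lemma 8 gives $P\le K(\Lambda B)+0.01$, which completes the proof. ∎

### A.4 Proof of Corollary 1

If $\ell=\ell^*(\mu,B)\ge1$, Theorem 2 gives $\frac12\le\frac13+2K(\Lambda B)/\ell$. This is the upper bound.

Let $X$ be a sum of independent Bernoulli variables with mean $k$. Cantelli's inequality gives
$$
\mathbb P(X<\lfloor k/2\rfloor)\le\frac{k}{k+(k/2+1)^2}\le\frac13. \tag{12}
$$
The informed variant is the same policy throughout $\mathcal N(\mu)$. For it, the count (3) with $\rho=1$ has mean $K_{\mu'}(B/\Lambda)\ge K_\mu(B/(3\Lambda))$. Since $\eta\le1/6$, (12) gives the lower bound.

For the last claim, put $b=B/(\rho_*\Lambda)$ and $\ell=\ell^*(\mu,b/(24\Lambda))$, and assume $\ell\ge1$. The factor $\Lambda$ is nondecreasing in the budget, so the upper bound gives $K(b/24)\ge\ell/12$. The count (3) with $\rho=\rho_*$ has mean $K(b)$.

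If $\ell\ge24$, then (12) yields at least $\lfloor\ell/24\rfloor\ge\ell/48$ arms. If $\ell<24$, one arm suffices. In that case either some term of $K(b)$ equals $1$, so that the count is surely positive, or $K(b)\ge24K(b/24)\ge2$ and (12) applies. ∎

### A.5 Proof of Theorem 3

Put $Q=\lceil\sqrt{\ell ML}\rceil$, $b=24Q^2$ and $\gamma=\ell/Q$. Then $\gamma\le1/2$ and $Q\le2M/(10^4\rho)$.

Draw the arms independently. With probability $\gamma$ an arm has all means equal to $1$. Otherwise one uniformly random attribute has mean $0$ and the rest have mean $1$. All $h_{q,m}$ equal $8$.

*The benchmark is large.* At most $Q$ attributes are violated by any arm at all. Taking $x$ uniform on them gives $\Phi(H)\le8Q^2$. Hence, for $g\ge1$,
$$
T_g\le16gML+8Q^2\le b\max\{1,g/\ell\}.
$$
Also $h_jL=8ML\le b$. So $K(b)\ge\min\{g,\ell\}$. Since $g$ is binomial with mean $\ell$,
$$
\mathbb EK(b)\ge\ell-\tfrac12\mathbb E|g-\ell|\ge\ell-\tfrac12\sqrt\ell\ge\ell/2. \tag{13}
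$$

*Every policy finds little.* Fix an arm $q$ and condition on the means of the other arms. Let $\mathbb E_0$ refer to $q$ being good, and $\mathbb E_m$ to $q$ violating attribute $m$. Let $\sigma$ be the first time that $t_q$ reaches $M/2$. The variable
$$
X_q=\max\big\{\min\{1,2t_q/M\},\ \mathbf 1\{q\in\widehat{\mathcal S}\}\big\}
$$
is determined by time $\sigma$. By (8) and (9),
$$
\mathbb E_0X_q\le2\,\mathbb E_mX_q+\mathbb E_0t_{q,m}(\sigma).
$$
Average over $m$ and use $t_q(\sigma)\le MX_q/2$. This gives $\mathbb E_0X_q\le\frac4M\sum_m\mathbb E_mX_q$. Since $\gamma/(1-\gamma)\le2\gamma$,
$$
\mathbb E[X_q\mathbf 1\{q\in\mathcal G\}]\le8\gamma\,\mathbb E[X_q\mathbf 1\{q\notin\mathcal G\}].
$$
Sum over $q$. The total cost is at most $\rho b$, and the expected number of bad arms returned is at most $\delta Q$. Therefore
$$
\mathbb E|\widehat{\mathcal S}\cap\mathcal G|\le8\gamma\Big(\frac{2\rho b}M+\delta Q\Big)=8\ell\Big(\frac{48\rho Q}M+\delta\Big)\le\frac\ell6.
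$$
Together with (13), this gives $\mathbb E\big[K(b)-2|\widehat{\mathcal S}\cap\mathcal G|\big]\ge\ell/6$. Some instance in the support satisfies the same inequality, which is the claim. ∎
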